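\documentclass[draftclsnofoot, onecolumn, 12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\one{\mathbf{1}}

\begin{document}
\title{Sharp stability thresholds for stochastic LTV systems via overlapping slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a linear time-varying system with (sub-) stochastic matrices forgets its initial state. Safavi and Khan considered $n$ sensors that update one at a time, with weights of at least $\beta_1$ in updates among sensors and a uniform contraction in updates with an anchor. They proved stability when the non-overlapping slices of the matrix sequence are short enough. Under the same assumptions, with $n\geq2$, we prove a stronger criterion in which slices may overlap in time. It gives an exact threshold for every connectivity guarantee described by a finite list of contact patterns with positive erasure rate $\varrho$, a rational number computed from the list. Suppose that each time window contains a listed pattern and that the first $j$ windows have at most $L_1+\dots+L_j$ updates, where $L_j$ is nondecreasing and no smaller than the pattern lengths. Then all such systems are stable if and only if $\sum_j\beta_1^{L_j/\varrho}=\infty$. Joint connectivity has $\varrho=1/2$ for every $n\geq2$, so the exponent $nL_j$ of the slice argument becomes $2L_j$. The proofs use a two-sided norm estimate valid for arbitrary (sub-) stochastic matrices, which also gives a necessary and sufficient stability test for each individual sequence.
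\end{abstract}

\section{Introduction}\label{intro}
Many distributed algorithms on mobile networks are linear time-varying (LTV) systems,
\begin{equation}\label{ltv}
\mb{x}(k+1)=P_k\mb{x}(k)+B_k\mb{u}(k),\qquad k\geq0,
\end{equation}
whose system matrices $P_k$ are non-negative with row sums of at most one. The vector $\mb{x}(k)\in\mbb{R}^n$ holds the states of $n$ sensors, and $\mb{u}(k)$ holds those of the anchors, which supply the information to be fused. Fusion requires that the sensors forget $\mb{x}(0)$, that is, that $P_k\cdots P_0$ tend to zero.

For a constant matrix, the spectral radius decides this question. Under arbitrary switching within a finite set, the joint spectral radius decides it~\cite{rota}. Both radii equal one when only one of several sensors updates at each step, and the answer then depends on the order of the updates.

Safavi and Khan~\cite{sk} addressed this case by cutting the sequence into non-overlapping \emph{slices} $M_j$, during each of which anchor information reaches every sensor. With $\beta_1$ a lower bound on the weights among sensors, their main theorem gives three sufficient conditions on the slice lengths $|M_j|$. Each of them implies
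\begin{equation}\label{skseries}
\sum_j\beta_1^{|M_j|}=\infty,
\end{equation}
which is the property their proof uses. They later applied the theorem to robot localization~\cite{sk2}.

Related estimates are known for consensus. Angeli and Bliman~\cite{ab} bound the contraction along one or several spanning trees that are traversed in time order. Slowly growing connectivity intervals are treated in~\cite{lorenz,ops}. When only the union of the graphs in each window is connected, the usual argument joins about $n$ windows into one contracting block, so the admissible window length shrinks with $n$. Reciprocity of the interactions allows weaker timing assumptions~\cite{moreau,mg,pft}, but is not part of the model of~\cite{sk}. Among exact conditions, Hajnal's criterion~\cite{hajnal} asks for a partition into blocks with a divergent sum of contraction coefficients, and leaves the blocks to be found; see~\cite{paz} for a recent network formulation. Conditions on the flow across moving cuts are necessary for consensus. They are sufficient for doubly stochastic chains~\cite{tn} and for chains with a uniformly positive absolute probability sequence, but not in general~\cite{bm}.

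This paper makes three contributions. \emph{Analysis}: for arbitrary (sub-) stochastic matrices, we bound the norm of a product from both sides by the anchor information that reaches a \emph{track}, which is a choice of one sensor at each time. This gives a necessary and sufficient stability test with no assumption on weights, timing, or balance (Theorem~\ref{exact}). \emph{Design}: under the assumptions of~\cite{sk}, we weaken Eq.~\eqref{skseries} to
\begin{equation}\label{newseries}
\sum_jR_j\,\beta_1^{|Q_j|/R_j}=\infty,
\end{equation}
where $Q_1,Q_2,\ldots$ are successive finite sets of updates and $R_j\geq1$ is the \emph{erasure number} of $Q_j$ (Theorem~\ref{main}). This number depends only on who reads whom, and it gives credit to slices that overlap in time. The criterion yields the exact tolerable growth of window lengths, for nondecreasing budgets, under any finite list of guaranteed contact patterns with positive erasure rate (Theorem~\ref{sharp}). \emph{Applications}: these results carry over to the leader-follower algorithm, and several tracks together count the modes that are never forgotten (Theorem~\ref{modes}).

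The gain is easiest to see for jointly connected windows with $L_j$ updates, $L_j$ nondecreasing. Eq.~\eqref{skseries} guarantees stability up to $L_j=\ln j/(n\ln(1/\beta_1))$. We show that the threshold is $\ln j/(2\ln(1/\beta_1))$ for every $n\geq3$. Lengths here count single-sensor updates, as in~\cite{sk}; one step in~\cite{lorenz,ops} may contain many simultaneous updates.

Several of our tools are classical. The track test is in the spirit of Wiener's test and last-exit decompositions~\cite{im}, and of representing a metastable set by one point~\cite{begk}. Its proof, and that of Theorem~\ref{modes}, use the absolute probability sequences of Kolmogorov and Blackwell~\cite{kolmogorov,blackwell}; see also~\cite{cohn,sonin}. Disjoint paths in time-expanded graphs are standard~\cite{ff,mms}. Our unstable systems dilute information by repeated reading, as do the counterexamples in~\cite{moreau,lorenz}.

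Section~\ref{PF} states the model. Section~\ref{IP} develops the estimates for matrix products, and Section~\ref{stability} proves the stability theorems. Section~\ref{app} treats fusion, Section~\ref{example} gives examples, and Section~\ref{conc} concludes.

\section{Problem formulation}\label{PF}
Let $\Omega=\{1,\ldots,n\}$ be the set of sensors. Throughout, $P_k\geq0$ and $P_k\one\leq\one$, with inequalities taken entrywise. We write
\[
\Phi(t,s)=P_{t-1}\cdots P_s,\qquad \Phi(s,s)=I,\qquad \mb{d}_k=\one-P_k\one .
\]
The coordinate vectors are $\mb{e}_i$, and $\|\cdot\|$ is the infinity norm. Intervals of time consist of integers.

\subsection{Distributed dynamic fusion}
In the model of~\cite{sk}, one sensor $i_k$ updates at step $k$, and all other rows of $P_k$ are rows of the identity. We call the step an \emph{anchor update} if the sensor has an anchor among its neighbors, and a \emph{peer update} if it has only sensors as neighbors. As in~\cite{sk}, idle steps with $P_k=I$ are deleted. We say that $i_k$ \emph{reads} sensor $l$ if $(P_k)_{i_k,l}>0$. The label $0$ stands for the anchors, and an anchor update reads $0$.

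\subsection{Assumptions}
Let $n\geq2$, $0<\beta_1\leq1/2$, and $0<\beta_2<1$. By Assumptions {\bf A0--A2} we mean the single-update model above, together with the following conditions from~\cite{sk}.

\noindent{\bf A0}: In a peer update, row $i_k$ of $P_k$ sums to one.

\noindent{\bf A1}: In a peer update, the diagonal entry and every other positive entry of that row are at least $\beta_1$.

\noindent{\bf A2}: In an anchor update, row $i_k$ of $P_k$ sums to at most $\beta_2$.

{\bf Remarks:} A peer update has two or more positive weights, so the bound $\beta_1\leq1/2$ loses nothing. Lemmas~\ref{twosided} and~\ref{routes} and Theorems~\ref{exact} and~\ref{modes} do not use {\bf A0--A2}. They allow simultaneous updates, vanishing weights, and zero diagonal entries.

\section{Infinite product of (sub-) stochastic matrices}\label{IP}
We first compare the norm of a product with a quantity that adds up over time. We then bound this quantity from below by counting disjoint paths.

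\subsection{Tracks}
Fix an initial time $s$. A \emph{track} is any sequence of sensors $\tau=(\tau_k)_{k>s}$; it need not follow the links of the network. Start from $\mb{v}(s)=\one$, and after each step reset the sensor on the track to one:
\begin{equation}\label{pinned}
c_{k+1}=1-\big(P_k\mb{v}(k)\big)_{\tau_{k+1}},\qquad
\mb{v}(k+1)=P_k\mb{v}(k)+c_{k+1}\mb{e}_{\tau_{k+1}}.
\end{equation}
Then $\mb{0}\leq\mb{v}(k)\leq\one$ and $0\leq c_k\leq1$. We call $c_k$ the \emph{exposure} of the track at time $k$. It depends on the track only through $\tau_{s+1},\ldots,\tau_k$.

\begin{lem}\label{twosided}
For any (sub-) stochastic matrices and any $t>s$,
\begin{equation}\label{sandwich}
\max_\tau\prod_{k=s+1}^t(1-c_k)\;\leq\;\|\Phi(t,s)\|\;\leq\;\max_\tau\prod_{k=s+1}^t\Big(1-\frac{c_k}{n}\Big).
\end{equation}
If $\Phi(t,s)\neq0$, the upper bound holds with the maximum restricted to tracks that have $c_k<1$ for $s<k\leq t$.
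\end{lem}
\begin{proof}
Put $\mb{y}(k)=\Phi(k,s)\one$. For every track,
\[
P_k\mb{v}(k)\geq(1-c_{k+1})\mb{v}(k+1).
\]
Indeed, equality holds in coordinate $\tau_{k+1}$, and $P_k\mb{v}(k)$ agrees with $\mb{v}(k+1)$ elsewhere. By induction, $\mb{y}(t)\geq\prod_{k=s+1}^t(1-c_k)\,\mb{v}(t)$. Coordinate $\tau_t$ gives the lower bound.

For the upper bound we may assume $\Phi(t,s)\neq0$. Let $i$ index a row of $\Phi(t,s)$ with the largest sum, and define the row vectors $\pi(k)=\mb{e}_i^\top\Phi(t,k)$. Choose $\tau_k$ to maximize $\pi_l(k)$ over the sensors $l$ in the support of $\mb{y}(k)$, which is not empty.

If $\mb{v}(k)$ and $\mb{y}(k)$ have the same support, then so do $P_k\mb{v}(k)$ and $\mb{y}(k+1)$, and this support contains $\tau_{k+1}$. By induction, $\mb{v}(k)$ and $\mb{y}(k)$ always have the same support, and every $c_k<1$. Hence $w_k=\pi(k)\mb{v}(k)$ satisfies $w_k\leq n\pi_{\tau_k}(k)$ for $k>s$. Since $\pi(k-1)=\pi(k)P_{k-1}$,
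\[
w_{k-1}=w_k-c_k\pi_{\tau_k}(k)\leq\Big(1-\frac{c_k}{n}\Big)w_k .
\]
The upper bound follows from $w_s=\|\Phi(t,s)\|$ and $w_t\leq1$.
\end{proof}

The next lemma writes the exposure as a sum of non-negative terms. A \emph{route} is a sequence $(l_p,p),(l_{p+1},p+1),\ldots,(l_q,q)$ of sensors and times, with $s<p\leq q$. Its \emph{weight} is
\[
(\mb{d}_{p-1})_{l_p}\prod_{k=p}^{q-1}(P_k)_{l_{k+1},l_k}.
\]

\begin{lem}\label{routes}
The exposure $c_q$ is the total weight of the routes that end at $(\tau_q,q)$ and have $l_k\neq\tau_k$ for $p\leq k<q$.
\end{lem}
\begin{proof}
Let $\mb{z}(k)=\one-\mb{v}(k)$, so that $\mb{z}(s)=\mb{0}$. Eq.~\eqref{pinned} becomes
\begin{equation}\label{zrec}
c_{k+1}=\big(P_k\mb{z}(k)+\mb{d}_k\big)_{\tau_{k+1}},\qquad
\mb{z}(k+1)=\big(I-\mb{e}_{\tau_{k+1}}\mb{e}_{\tau_{k+1}}^\top\big)\big(P_k\mb{z}(k)+\mb{d}_k\big).
\end{equation}
Expanding the recursion gives one term per route. The projections remove exactly those routes that meet the track before time $q$.
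\end{proof}

\subsection{Overlapping slices}
Assume {\bf A0--A2} for the rest of this section. For a set $S$ of \emph{informed} sensors, let
\[
F_k(S)=\begin{cases}S\cup\{i_k\},&\text{if $i_k$ reads a member of $S\cup\{0\}$ at step $k$},\\ S,&\text{otherwise}.\end{cases}
\]
The map $F_k$ is monotone in $S$. By induction, $F_{t-1}\circ\cdots\circ F_s(\emptyset)$ is the set of rows of $\Phi(t,s)$ whose sum is below one. Over a slice, this set grows to $\Omega$. We now measure how hard it is to stop that from happening.

\begin{definition}
Let $Q$ be a finite non-empty set of steps, $s=\min Q$, and $t=1+\max Q$. A \emph{plan} erases a set $X_k\subseteq\Omega$ just before each step $k\in[s,t)$, at a total \emph{cost} of $\sum_k|X_k|$. Its informed sets are $\mc{I}_s=\emptyset$ and
\[
\mc{I}_{k+1}=\begin{cases}F_k(\mc{I}_k\setminus X_k),&k\in Q,\\ \mc{I}_k\setminus(X_k\cup\{i_k\}),&k\notin Q.\end{cases}
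\]
The plan is \emph{blocking} if no $\mc{I}_k$, $s\leq k\leq t$, equals $\Omega$. The \emph{erasure number} $R(Q)$ is the least cost of a blocking plan.
\end{definition}

Erasing every sensor before every step is blocking, because $n\geq2$. Thus $R(Q)$ is finite. If $Q$ is a slice, then $R(Q)\geq1$. The main case is an interval $Q$. Allowing other sets lets us leave an update out of the count $|Q|$, at the price of treating its sensor as uninformed afterwards.

\begin{lem}\label{block}
Under {\bf A0--A2}, let $s=\min Q$, $t=1+\max Q$, and $R=R(Q)\geq1$. Then
\begin{equation}\label{blockbound}
\|\Phi(t,s)\|\leq\exp\Big(-\frac{1-\beta_2}{2n}\,R\,\beta_1^{|Q|/R}\Big).
\end{equation}
\end{lem}
\begin{proof}
Fix a track. Form the directed graph with vertices $(l,k)$, $l\in\Omega$, $s<k\leq t$, and with an arc $(l,k)\to(i,k+1)$ whenever $(P_k)_{i,l}>0$. Delete the vertices $(i_k,k+1)$ with $k\notin Q$. Call $(i_k,k+1)$ an \emph{update vertex} if $k\in Q$. Let $A$ be the set of update vertices of anchor updates, and let $Z$ be the set of undeleted vertices $(\tau_k,k)$. Give capacity two to the vertices of $Z$ and capacity one to all others.

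\emph{Every cut has capacity at least $R$.} Let $Y$ be a set of vertices that meets every directed path from $A$ to $Z$, including paths with one vertex. Define a plan as follows. Put $l$ in $X_k$ if $(l,k)\in Y$. If $(\tau_{k+1},k+1)\in Y$, also put in $X_k$ one sensor other than $i_k$. The cost is at most $|Y|+|Y\cap Z|$, which is the capacity of $Y$.

By induction on $k$, if $l\in\mc{I}_k$, then some path from $A$ to $(l,k)$ avoids $Y$, except possibly at its last vertex. Therefore $\tau_k\in\mc{I}_k$ forces $(\tau_k,k)\in Y$. In that case a sensor other than $i_{k-1}$ was erased before step $k-1$, and it is not in $\mc{I}_k$. So $\mc{I}_k\neq\Omega$ in all cases. The plan is blocking, and its cost is at least $R$.

\emph{The paths have large total weight.} By the integral max-flow min-cut theorem with vertex capacities~\cite{ff}, there is a list of $R$ paths from $A$ to $Z$ in which each vertex is used at most as often as its capacity. Stop each path at its first vertex in $Z$, and then discard the part before its last vertex in $A$. The resulting paths are routes of the kind counted in Lemma~\ref{routes}, and none is listed more than twice.

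Let $\ell_a$ be the number of update vertices outside $Z$ on the $a$th route. These vertices have capacity one, so $\sum_a\ell_a\leq|Q|$. The first factor in the weight of a route is at least $1-\beta_2$, by {\bf A2}. An arc into a later update vertex belongs to a peer update and contributes at least $\beta_1$, by {\bf A1}. All other arcs contribute one. There are at most $\ell_a$ later update vertices: on a route with two or more vertices, the first is an update vertex outside $Z$, and only the last lies in $Z$. By Lemma~\ref{routes} and convexity,
\[
\sum_{k=s+1}^tc_k\geq\frac{1-\beta_2}{2}\sum_{a=1}^R\beta_1^{\ell_a}\geq\frac{1-\beta_2}{2}\,R\,\beta_1^{|Q|/R}.
\]
This holds for every track, so Lemma~\ref{twosided} gives Eq.~\eqref{blockbound}.
\end{proof}

The routes in this proof may be under way at the same time. Away from the track, one update weakens at most one of them. Non-overlapping slices cannot take advantage of this.

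\subsection{Guaranteed contact patterns}
A \emph{contact} is a pair $(i,l)$ with $i\in\Omega$, $l\in\Omega\cup\{0\}$, and $l\neq i$. A step \emph{realizes} it if sensor $i$ updates and reads $l$, possibly along with other nodes. A \emph{pattern} is a finite non-empty word of contacts. An interval \emph{contains} the pattern if a subsequence of its steps realizes these contacts in order. When a word of contacts is used as a sequence of matrices, we mean the updates
\begin{equation}\label{standard}
(i,l):\ x_i\leftarrow\beta_1x_i+(1-\beta_1)x_l\quad(l\neq0),\qquad\qquad (i,0):\ x_i\leftarrow\beta_2x_i .
\end{equation}
These satisfy {\bf A0--A2} and have no zero rows.

Let $\mc{W}$ be a finite non-empty set of patterns, and let $R_w(\mc{W})$ be the least erasure number of a concatenation of $w$ members of $\mc{W}$.

\begin{lem}\label{rate}
The \emph{erasure rate} $\varrho=\lim_{w\to\infty}R_w(\mc{W})/w$ exists and is rational. There is a constant $C>0$ with the following properties.
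\begin{enumerate}[(i)]
\item Under {\bf A0--A2}, if $Q$ is the union of $w$ consecutive intervals that each contain a member of $\mc{W}$, then $R(Q)\geq\varrho w-C$.
\item Some infinite concatenation of members of $\mc{W}$ has a blocking plan that makes at most $\varrho j+C$ erasures in the first $j$ patterns, for every $j$.
\end{enumerate}
\end{lem}
\begin{proof}
Form a graph on the proper subsets of $\Omega$. Draw an arc $S\to S'$ if some pattern, with some erasures, takes the informed set from $S$ to $S'$ without ever reaching $\Omega$. The weight of the arc is the least number of erasures that does this. Keep only the vertices reachable from $\emptyset$. Every vertex has an outgoing arc, and $R_w(\mc{W})$ is the least weight of a walk with $w$ arcs from $\emptyset$.

Let $\varrho$ be the least mean weight of a cycle. A walk splits into cycles and a path with fewer than $2^n$ arcs, so $R_w(\mc{W})\geq\varrho(w-2^n)$. A walk that enters an optimal cycle and stays there has weight $\varrho j+O(1)$ after $j$ arcs. This proves the first assertion and (ii).

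For (i), select in each interval the steps that realize a pattern. Given a blocking plan for $Q$, postpone each erasure until just before the next selected step, and drop it if there is none. This is a plan for the concatenated patterns. The maps $F_k$ are monotone and satisfy $F_k(S)\supseteq S$, and a selected step informs its sensor whenever the corresponding contact does. By induction, the informed set after each contact is contained in the informed set of the original plan after the corresponding step. The new plan is therefore blocking, and $R(Q)\geq R_w(\mc{W})$.
\end{proof}

\section{Stability of discrete-time systems}\label{stability}
We use the notion that~\cite{sk} calls absolute asymptotic stability.

\begin{definition}
The system $\mb{x}(k+1)=P_k\mb{x}(k)$ is \emph{stable} if $\mb{x}(k)\to\mb{0}$ for every $\mb{x}(0)$, or equivalently if $\Phi(t,0)\to0$.
\end{definition}

\begin{thm}\label{exact}
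Let $P_0,P_1,\ldots$ be arbitrary $n\times n$ (sub-) stochastic matrices, and take $s=0$ in Eq.~\eqref{pinned}. The system is stable if and only if $\prod_{k\geq1}(1-c_k)=0$ for every track. If no $P_k$ has a zero row, it is stable if and only if $\sum_kc_k=\infty$ for every track.
\end{thm}
\begin{proof}
If some track has a positive product, the lower bound in Eq.~\eqref{sandwich} rules out stability.

Conversely, suppose the system is not stable. The norm $\|\Phi(t,0)\|$ is nonincreasing, so it stays above some $\delta>0$. For each $t$, Lemma~\ref{twosided} gives a finite track $\tau_1,\ldots,\tau_t$ with
\[
c_k<1\quad(1\leq k\leq t),\qquad \sum_{k=1}^tc_k\leq n\ln(1/\delta).
\]
Initial segments inherit both properties. These finite tracks thus form an infinite, finitely branching tree, and K\"onig's lemma gives an infinite branch. Along it, every $c_k<1$ and $\sum_kc_k<\infty$, so the product is positive.

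If there are no zero rows, then $P_k\mb{v}(k)$ is always a positive vector, and $c_k<1$ on every track. The product then vanishes exactly when the sum diverges.
\end{proof}

Theorem~\ref{exact} refers to all tracks and to the actual weights. Our main sufficient condition refers only to who reads whom.

\begin{thm}\label{main}
Assume {\bf A0--A2}. Let $Q_1,Q_2,\ldots$ be finite non-empty sets of steps with $\max Q_j<\min Q_{j+1}$ and $R_j=R(Q_j)\geq1$. For $t>\max Q_J$,
\[
\|\Phi(t,0)\|\leq\exp\Big(-\frac{1-\beta_2}{2n}\sum_{j=1}^JR_j\,\beta_1^{|Q_j|/R_j}\Big).
\]
In particular, Eq.~\eqref{newseries} implies stability.
\end{thm}
\begin{proof}
The intervals spanned by the sets $Q_j$ are disjoint. Apply Lemma~\ref{block} to each, bound the norms of the remaining factors by one, and multiply.
\end{proof}

Theorem~\ref{main} contains Theorem~1 of~\cite{sk}. Cases (i) and (ii) of that theorem provide infinitely many slices of bounded length. Case (iii) provides, for $i=1,2,\ldots$, distinct slices with
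\[
(1-\beta_2)\beta_1^{|M_{j(i)}|-1}\geq1-e^{-\gamma_2i^{-\gamma_1}},\qquad 0\leq\gamma_1\leq1,\quad\gamma_2>0.
\]
Each case implies Eq.~\eqref{skseries}. If $Q_j$ is the $j$th slice, then $R_j\beta_1^{|Q_j|/R_j}\geq\beta_1^{|M_j|}$, and Eq.~\eqref{newseries} follows.

The theorem also applies to some systems with arbitrarily long slices, such as the classical asynchronous iterations of~\cite{cm}. Suppose that each sensor updates infinitely often and always reads its parent in a fixed tree rooted at $0$. For a large $t$, collect in $Q$ the last update of each sensor before $t$, the last update of its parent before that one, and so on up the tree. Then $|Q|\leq n^2$ and $R(Q)\geq1$. Since $\min Q\to\infty$ with $t$, such sets satisfy Eq.~\eqref{newseries}.

We next show that Theorem~\ref{main} gives the exact threshold under any finite list of guaranteed patterns. Let $L_*$ be the largest length of a pattern in $\mc{W}$, and let $L=(L_j)_{j\geq1}$ be a sequence of integers. A system is \emph{compatible} with $(\mc{W},L)$ if it satisfies {\bf A0--A2} and there are times $0=t_0<t_1<\cdots$ such that each \emph{window} $[t_{j-1},t_j)$ contains a member of $\mc{W}$ and
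\begin{equation}\label{budget}
t_j\leq L_1+\dots+L_j,\qquad j\geq1.
\end{equation}
The other updates in a window are arbitrary. Since Eq.~\eqref{budget} is cumulative, the actual window lengths may be irregular.

\begin{thm}\label{sharp}
Let $n\geq2$, $0<\beta_1\leq1/2$, and $0<\beta_2<1$. Let $\mc{W}$ be a finite set of patterns with erasure rate $\varrho>0$, and let $L_*\leq L_1\leq L_2\leq\cdots$. Every system compatible with $(\mc{W},L)$ is stable if and only if
\begin{equation}\label{threshold}
\sum_{j\geq1}\beta_1^{L_j/\varrho}=\infty .
\end{equation}
\end{thm}
\begin{proof}
Put $\phi(a)=\beta_1^{a/\varrho}$, a decreasing convex function, and take $C$ from Lemma~\ref{rate}.

\emph{Sufficiency.} For $m\geq0$, let $Q_m$ be the union of the windows with $2^m\leq j<2^{m+1}$. Let $a_m=|Q_m|/2^m$, and let $\bar L_m$ be the mean of $L_j$ over the same indices. By convexity,
\[
\phi(a_m)\geq\phi(\bar L_m)+|\phi'(\bar L_m)|\,(\bar L_m-a_m).
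\]
The numbers $|\phi'(\bar L_m)|$ are nonincreasing. The partial sums of $2^m(\bar L_m-a_m)$ are non-negative, by Eq.~\eqref{budget}. Summation by parts therefore gives, for every $M$,
\[
\sum_{m=0}^M2^m\phi(a_m)\geq\sum_{m=0}^M2^m\phi(\bar L_m)\geq\sum_{m=0}^M2^m\phi(L_{2^{m+1}})\geq\frac12\sum_{j=2}^{2^{M+2}-1}\phi(L_j).
\]
Thus $\sum_m2^m\phi(a_m)=\infty$. The terms with $a_m>2^m$ have a finite sum. The series therefore still diverges over the indices with $a_m\leq2^m$ and $\varrho2^m\geq2C$. For these, Lemma~\ref{rate}(i) gives $R(Q_m)\geq\varrho2^m-C\geq\varrho2^{m-1}$ and
\[
\frac{|Q_m|}{R(Q_m)}\leq\frac{a_m}{\varrho}\Big(1+\frac{2C}{\varrho2^m}\Big)\leq\frac{a_m}{\varrho}+\frac{2C}{\varrho^2}.
\]
Hence $R(Q_m)\beta_1^{|Q_m|/R(Q_m)}$ is at least a fixed positive multiple of $2^m\phi(a_m)$, and Theorem~\ref{main} gives stability.

\emph{Necessity.} Suppose the series in Eq.~\eqref{threshold} converges. Take the infinite word and the plan of Lemma~\ref{rate}(ii). We may assume that only informed sensors are erased, and we number the erasures $r=1,2,\ldots$ in order of time. Define the nondecreasing function $g$ by $g(u)=L_{\lceil u\rceil}-L_*$ for $u>0$ and $g(u)=0$ for $u\leq0$, and put
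\[
h_r=\Big\lfloor\frac1\varrho\,g\Big(\frac{r-1-C}{\varrho}\Big)\Big\rfloor\leq\int_{(r-1-C)/\varrho}^{(r-C)/\varrho}g(u)\,du .
\]
Each integer equals $\lceil(r-1-C)/\varrho\rceil$ for at most $\varrho+1$ values of $r$. Consequently $\sum_r\beta_1^{h_r}<\infty$.

Carry out the contacts of the word by Eq.~\eqref{standard}. At the place of the $r$th erasure, say of sensor $i$, insert $h_r$ copies of $(i,l)$, where $l$ is a sensor that is uninformed under the plan at that moment. Such a sensor exists because the plan is blocking. Let window $j$ consist of the $j$th pattern and its insertions. The first $j$ windows have at most
\[
jL_*+\sum_{r\leq\varrho j+C}h_r\leq jL_*+\int_0^jg(u)\,du=L_1+\dots+L_j
\]
steps, so the system is compatible with $(\mc{W},L)$.

Choose the start $s$ of a window such that the erasures from then on have $\sum\beta_1^{h_r}\leq1/2$. Put $\mb{f}(k)=\one-\Phi(k,s)\one$. We claim that every sensor $i$ that is uninformed under the plan has $f_i\leq\eta$, where $\eta$ is the sum of $\beta_1^{h_r}$ over the erasures completed since time $s$. This holds at time $s$. A contact of the word leaves its sensor uninformed only if it averages two uninformed sensors, so it preserves the claim. The insertion for the $r$th erasure changes $f_i$ to
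\[
\beta_1^{h_r}f_i+(1-\beta_1^{h_r})f_l\leq\beta_1^{h_r}+\eta,
\]
and so it also preserves the claim.

Some sensor is uninformed at the end of each window. Hence $\|\Phi(t,s)\|\geq1/2$ for all $t\geq s$. No matrix has a zero row, so $\Phi(s,0)\one\geq\epsilon\one$ for some $\epsilon>0$. It follows that $\|\Phi(t,0)\|\geq\epsilon/2$ for all $t$, and the system is not stable.
\end{proof}

We now compute $\varrho$ for three guarantees. A \emph{tree pattern} lists, in some order, the $n$ contacts $(i,\text{parent of }i)$ of a spanning tree on $\Omega\cup\{0\}$ rooted at $0$. A window is \emph{jointly connected} if the arcs $l\to i$ of all contacts $(i,l)$ realized in it give a path from $0$ to every sensor. This holds exactly when the window contains a tree pattern. A tree pattern is \emph{sequential} if the contact of each sensor precedes those of its children. Every slice contains a sequential pattern, formed by the steps that first inform each sensor.

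\begin{cor}\label{values}
For every $n\geq2$, the erasure rate is
\begin{enumerate}[(i)]
\item $\varrho=1$ for the set of sequential tree patterns;
\item $\varrho=1/2$ for the set of all tree patterns;
\item $\varrho=1$ for the single pattern $(n,n-1)\cdots(2,1)(1,0)$.
\end{enumerate}
In particular, let $n\leq L_1\leq L_2\leq\cdots$. All systems that satisfy {\bf A0--A2} and have jointly connected windows obeying Eq.~\eqref{budget} are stable if and only if $\sum_j\beta_1^{2L_j}=\infty$.
\end{cor}
\begin{proof}
Consider a blocking plan of cost $R$ on $w$ patterns. Call a step a \emph{gain} if it informs a sensor that is uninformed at that moment. The final informed set has at most $n-1$ elements, so there are at most $R+n-1$ gains. Let $U$ denote the word $(3,0)\cdots(n,0)$, which is empty if $n=2$.

\emph{Case (i)}: A sequential pattern with no erasure informs every sensor, so $R\geq w$. For the reverse bound, repeat $(1,0)(2,1)U$ and erase sensor $1$ before each $(2,1)$. Sensor $2$ is never informed.

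\emph{Case (ii)}: For each proper subset $S$ of $\Omega$, a spanning tree has an arc from $S\cup\{0\}$ to a sensor outside $S$. Every pattern therefore has an erasure or a gain, and $w\leq2R+n-1$. For the reverse bound, alternate $(2,1)(1,0)U$ and $(1,0)(2,1)U$. Erase sensor $1$ before $(2,1)$ in the second pattern only. Sensor $2$ is never informed, at a cost of one erasure per two patterns.

\emph{Case (iii)}: Suppose that a pattern has no gain, and let $i$ be uninformed at its start. Then $i>1$, and $i-1$ is uninformed when $i$ reads it. Sensor $i-1$ updates next, and the same reasoning applies to it. Eventually sensor $1$ is uninformed when it reads $0$, which is a gain. This contradiction shows that $w\leq R+n-1$. Erasing sensor $1$ before each $(2,1)$ gives the reverse bound.

The last assertion is Theorem~\ref{sharp} in case (ii).
\end{proof}

Case (i) shows that the exponent in Eq.~\eqref{skseries} cannot be lowered when all that is known is that each window completes a slice. Case (ii) shows that dropping all requirements on the order of the contacts costs exactly a factor of two, whatever the size of the network. The same constant appears in the convergence rate. If the windows are jointly connected and $t_j\leq\lambda j$, then Lemma~\ref{block} with $Q=[0,t_j)$ and Lemma~\ref{rate}(i) give
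\[
\limsup_{j\to\infty}\frac1j\ln\|\Phi(t_j,0)\|\leq-\frac{1-\beta_2}{4n}\,\beta_1^{2\lambda}.
\]

\section{Distributed dynamic fusion}\label{app}
We now return to Eq.~\eqref{ltv}. We first treat a network that follows one anchor, and then describe how much of the initial state survives when stability fails.

\subsection{Dynamic leader-follower}
\begin{cor}\label{lf}
Let there be one anchor with constant state $u$, and suppose that $P_k\one+B_k=\one$ for all $k$. All sensors converge to $u$ from every initial state if and only if every track has $\prod_k(1-c_k)=0$. Under {\bf A0--A2}, Eq.~\eqref{newseries} is sufficient for this convergence. In the setting of Theorem~\ref{sharp}, it holds for all compatible systems if and only if Eq.~\eqref{threshold} holds.
\end{cor}
\begin{proof}
The row-sum condition gives $\mb{x}(t)-u\one=\Phi(t,0)(\mb{x}(0)-u\one)$. Apply Theorems~\ref{exact}--\ref{sharp}.
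\end{proof}

\subsection{Persistent modes and consensus}
Let $\mc{N}_s=\{\mb{x}:\Phi(t,s)\mb{x}\to\mb{0}\text{ as }t\to\infty\}$ and $r_s=n-\dim\mc{N}_s$. The space $\mc{N}_s$ is the preimage of $\mc{N}_{s+1}$ under $P_s$, so $r_s\leq r_{s+1}$. We call $r=\max_sr_s$ the number of \emph{persistent modes}.

Take $m$ tracks $\tau^1,\ldots,\tau^m$ that occupy distinct sensors at each time $k\geq1$. Start with the zero matrix $V(0)\in\mbb{R}^{n\times m}$. Obtain $V(k+1)$ from $P_kV(k)$ by overwriting row $\tau^a_{k+1}$ with the $a$th unit row, for each $a$. Put
\[
c^a_{k+1}=1-\big(P_kV(k)\big)_{\tau^a_{k+1},a}.
\]
The tracks are \emph{insulated} if $\sum_k\sum_ac^a_k<\infty$.

\begin{thm}\label{modes}
For arbitrary (sub-) stochastic matrices and $m\geq1$, there are $m$ insulated tracks if and only if $m\leq r$. In particular, a sequence of stochastic matrices reaches consensus from every initial time and state if and only if it has no insulated pair of tracks.
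\end{thm}
\begin{proof}
Each $V(k)$ is non-negative with row sums of at most one. Let $\Delta_k=V(k)-P_{k-1}V(k-1)$. Row $\tau^a_k$ of $\Delta_k$ has the entry $c^a_k$ in column $a$. Its other entries are non-positive and sum to at least $-c^a_k$. The rows off the tracks are zero.

Suppose the tracks are insulated. Choose $s$ with $\sum_{k>s}\|\Delta_k\|\leq1/2$. For $t>s$,
\[
V(t)=\Phi(t,s)V(s)+\sum_{k=s+1}^t\Phi(t,k)\Delta_k .
\]
The matrix $V(t)$ contains all $m$ unit rows, so $\|\Phi(t,s)V(s)\xi\|\geq\|\xi\|/2$ for every $\xi\in\mbb{R}^m$. Thus $r_s\geq m$.

Now suppose $m\leq r$. We first construct asymptotically disjoint absolute probability sequences, in the manner of~\cite{blackwell}. By a diagonal argument, choose times $k_p\to\infty$ such that $\Phi(k_p,k)$ converges to a matrix $\Pi_k$ for every $k$, and $\Pi_{k_p}$ converges to a matrix $E$. From $\Pi_k=\Pi_{k_p}\Phi(k_p,k)$ we get $\Pi_k=E\Pi_k$, and then $E=E^2$. Since $\|\Phi(t,k)\mb{x}\|$ is nonincreasing in $t$, the kernel of $\Pi_k$ is $\mc{N}_k$. Hence $E$ has rank at least $r$, and its eigenvalue $1$ has multiplicity at least $r$.

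In the Frobenius normal form of the sub-stochastic matrix $E$, an irreducible diagonal block has eigenvalue $1$ only if it is stochastic. The eigenvalue is then simple for that block, and the corresponding rows of $E$ vanish outside the block. So there are probability row vectors $\nu^1,\ldots,\nu^m$ with disjoint supports and $\nu^aE=\nu^a$. The vectors $\pi^a(k)=\nu^a\Pi_k$ satisfy
\[
\pi^a(k)=\pi^a(k+1)P_k,\qquad\pi^a(k_p)\to\nu^a .
\]
Right multiplication by $P_k$ does not increase the $\ell_1$ norm of a row vector. Therefore $\|\pi^a(k)\|_1$ increases to $1$, and $\|\pi^a(k)-\pi^b(k)\|_1$ increases to $2$ for $a\neq b$. It follows that $\sum_l\min\{\pi^a_l(k),\pi^b_l(k)\}\to0$.

For large $k$, let $\tau^a_k$ be a largest coordinate of $\pi^a(k)$. Then, with an empty maximum read as zero,
\begin{equation}\label{gap}
\pi^a_{\tau^a_k}(k)-\max_{b\neq a}\pi^b_{\tau^a_k}(k)\geq\frac1{2n}
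\end{equation}
for all sufficiently large $k$. In particular, these sensors are distinct. At the finitely many earlier times, choose any distinct sensors. The numbers $\psi_k=\sum_b\pi^b(k)V(k)\mb{e}_b$ lie in $[0,m]$. By Eq.~\eqref{gap} and the form of $\Delta_k$, for large $k$,
\[
\psi_k-\psi_{k-1}=\sum_{a,b}\pi^b_{\tau^a_k}(k)\,(\Delta_k)_{\tau^a_k,b}\geq\frac1{2n}\sum_ac^a_k .
\]
The tracks are therefore insulated.

For stochastic matrices, $\Phi(t,s)\one=\one$. Every trajectory from time $s$ converges to a multiple of $\one$ exactly when $r_s=1$, which gives the last assertion.
\end{proof}

\section{Illustrative examples}\label{example}
In the first three examples, contacts are carried out by Eq.~\eqref{standard}.

\emph{A pipeline.} Let $n\geq3$ and $L_j=\max\{n,\lfloor\theta\ln j/\ln(1/\beta_1)\rfloor\}$ with $\theta>0$. Window $j$ consists of $(n,n-1)\cdots(2,1)(1,0)$, followed by any $L_j-n$ contacts $(i,l)$ with $l>i$. Anchor information advances by one sensor per window. Any interval over which the product has norm below one thus includes the extra contacts of $n-1$ consecutive windows. However the non-overlapping slices are chosen, the $j$th has length at least $(n-1)(L_j-n)$. For $\theta>1/(n-1)$, the series in Eq.~\eqref{skseries} converges, and none of the conditions of~\cite{sk} holds. By Theorem~\ref{sharp} and Corollary~\ref{values}(iii), the system is stable for every $\theta\leq1$.

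\emph{Windows that are bounded individually.} For $n\geq3$, the condition $\sum_j\beta_1^{2L_j}=\infty$ in Corollary~\ref{values} remains necessary even if window $j$ must have exactly $L_j$ steps. Put $h_j=L_j-n$ and use the jointly connected windows
\begin{align*}
j\text{ odd}:&\quad(3,2)\,(1,0)\,(1,3)^{h_j}\,(2,1)\,(4,0)\cdots(n,0),\\
j\text{ even}:&\quad(2,1)\,(1,0)\,(2,3)^{h_j}\,(3,2)\,(4,0)\cdots(n,0),
\end{align*}
where the final contacts are absent if $n=3$. Apply Eq.~\eqref{zrec} to the constant track $\tau_k=3$. Let $\zeta_j$ be the value of $z_2$ at the end of an even window $j$, with $\zeta_0=0$. Both contacts $(2,1)$ in windows $j-1$ and $j$ find $z_1\leq\beta_1^{h_{j-1}}$, so
\[
\zeta_j\leq\beta_1^{h_j}\big(\zeta_{j-2}+\beta_1^{h_{j-1}}\big).
\]
Suppose that $\sum_j\beta_1^{2L_j}<\infty$. Then $\sum_j\beta_1^{h_{j-1}+h_j}<\infty$, and eventually $\beta_1^{h_j}\leq1/2$. Hence $\sum_j\zeta_j<\infty$. The track is exposed only at the contacts $(3,2)$, with $c_k=(1-\beta_1)\zeta_j<1$ at most twice for each even $j$. By Theorem~\ref{exact}, the system is not stable.

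\emph{Tracks must be allowed to move.} Let $n=2$, and let round $j\geq1$ be $(1,0)(1,2)^j(2,0)(2,1)^j$. Each constant track has an exposure of at least $1-\beta_2$ in every round. The track with $\tau_{k+1}\neq i_k$ is exposed only when it changes sensors, and its total exposure is at most $2\sum_j\beta_1^j$. The system is not stable, although both sensors read the anchor in every round.

\emph{The constants in Eq.~\eqref{sandwich} are optimal.} The lower bound is an equality for $P_k=(1-\epsilon)I$. For $P_k=\frac{1-\epsilon}{n}\one\one^\top$, we have $\|\Phi(t,0)\|=(1-\epsilon)^t$, while every track satisfies
\[
c_{k+1}=\epsilon+(1-\epsilon)\frac{n-1}{n}\,c_k,\qquad c_k\to\frac{n\epsilon}{1+(n-1)\epsilon}.
\]
Letting $\epsilon\to0$ shows that $1/n$ cannot be replaced by a larger constant.

\section{Conclusion}\label{conc}
The stability of any sequence of (sub-) stochastic matrices is decided by the exposure of its tracks. In the single-update model of Safavi and Khan, disjoint routes bound this exposure from below, and the length of a slice can be replaced by the number of updates per erasure. For each finite list of guaranteed patterns with positive erasure rate, and each nondecreasing budget no smaller than the pattern lengths, the resulting series condition is necessary and sufficient for all compatible systems to be stable. For jointly connected windows this condition is $\sum_j\beta_1^{2L_j}=\infty$, for every $n\geq2$.

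\begin{thebibliography}{99}
\bibitem{rota} G.-C. Rota and G. Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, pp.~379--381, 1960.
\bibitem{sk} S. Safavi and U. A. Khan, ``Asymptotic stability of stochastic LTV systems with applications to distributed dynamic fusion,'' arXiv:1412.8018, 2014.
\bibitem{sk2} S. Safavi and U. A. Khan, ``An opportunistic linear-convex algorithm for localization in mobile robot networks,'' arXiv:1703.06387, 2017.
\bibitem{ab} D. Angeli and P.-A. Bliman, ``Convergence speed of unsteady distributed consensus: decay estimate along the settling spanning-trees,'' arXiv:math/0610854, 2006.
\bibitem{lorenz} J. Lorenz, ``Convergence to consensus in multiagent systems and the lengths of inter-communication intervals,'' arXiv:1101.2926, 2011.
\bibitem{ops} A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, ``Fully asynchronous push-sum with growing intercommunication intervals,'' arXiv:1802.08634, 2018.
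\bibitem{moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, pp.~169--182, 2005.
\bibitem{mg} S. Martin and A. Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' arXiv:1105.2755, 2011.
\bibitem{pft} R. Parasnis, M. Franceschetti, and B. Touri, ``Towards a Perron-Frobenius theorem for strongly aperiodic stochastic chains,'' arXiv:2204.00573, 2022.
\bibitem{hajnal} J. Hajnal, ``Weak ergodicity in non-homogeneous Markov chains,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp.~233--246, 1958.
\bibitem{paz} J. Paz, S. Knight, C. Ram\'irez, C. Rocha, and F. Valencia, ``Consensus via generating sets in multi-agent opinion dynamics under changing influence, bias, and partial synchrony,'' arXiv:2612.29749, 2026.
\bibitem{tn} B. Touri and A. Nedi\'c, ``On backward product of stochastic matrices,'' arXiv:1102.0244, 2011.
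\bibitem{bm} S. Bolouki and R. P. Malham\'e, ``Consensus algorithms and the decomposition-separation theorem,'' arXiv:1303.6674, 2013.
\bibitem{im} K. It\^o and H. P. McKean, ``Potentials and the random walk,'' \emph{Illinois J. Math.}, vol.~4, pp.~119--132, 1960.
\bibitem{begk} A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein, ``Metastability and low lying spectra in reversible Markov chains,'' \emph{Comm. Math. Phys.}, vol.~228, pp.~219--255, 2002.
\bibitem{kolmogorov} A. Kolmogoroff, ``Zur Theorie der Markoffschen Ketten,'' \emph{Math. Ann.}, vol.~112, pp.~155--160, 1936.
\bibitem{blackwell} D. Blackwell, ``Finite non-homogeneous chains,'' \emph{Ann. of Math.}, vol.~46, pp.~594--599, 1945.
\bibitem{cohn} H. Cohn, ``Products of stochastic matrices and applications,'' \emph{Internat. J. Math. Math. Sci.}, vol.~12, pp.~209--233, 1989.
\bibitem{sonin} I. Sonin, ``The asymptotic behaviour of a general finite nonhomogeneous Markov chain (the decomposition-separation theorem),'' in \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr. Ser., vol.~30, pp.~337--346, 1996.
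\bibitem{ff} L. R. Ford and D. R. Fulkerson, \emph{Flows in Networks}. Princeton University Press, 1962.
\bibitem{mms} G. B. Mertzios, O. Michail, and P. G. Spirakis, ``Temporal network optimization subject to connectivity constraints,'' \emph{Algorithmica}, vol.~81, pp.~1416--1449, 2019.
\bibitem{cm} D. Chazan and W. Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol.~2, pp.~199--222, 1969.
\end{thebibliography}
\end{document}
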